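# EPI-CONVERGENCE OF CONVEX FUNCTIONS WITHOUT SEPARABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a separable metric space, every sequence of functions has an epi-convergent subsequence, and every level set of an epi-limit is a limit of level sets at suitable heights. Under the continuum hypothesis (CH), both theorems fail on every nonseparable metric space. We study them for lower semicontinuous convex functions on a Banach space $X$. Assuming CH or Martin's axiom, the compactness theorem holds on $X$ if and only if the dual ball is weak\* sequentially compact and $X$ has no convexly independent subset of the cardinality of the continuum. Under CH some nonseparable spaces qualify, and it is consistent with CH that both theorems hold on a nonseparable space, even for weakly lower semicontinuous functions. It is also consistent that the convex level set theorem fails on every nonseparable Banach space and, relative to a supercompact cardinal, that the convex compactness theorem does. These last two statements cannot hold together.

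## 1. Introduction

Let $X$ be a real Banach space. A function $f:X\to[-\infty,\infty]$ is determined by its *epigraph*, and also by its *level sets*:
$$\operatorname{epi}f=\{(x,\alpha)\in X\times R: f(x)\le\alpha\},\qquad \operatorname{lev}(f,\alpha)=\{x\in X:f(x)\le\alpha\}.$$
We call $f$ convex, lower semicontinuous, or weakly lower semicontinuous according as its epigraph is convex, closed, or weakly closed. For a sequence of sets $\langle A_n\rangle$, put
$$\operatorname{Li}A_n=\{x:\lim d(x,A_n)=0\},\qquad \operatorname{Ls}A_n=\{x:\liminf d(x,A_n)=0\},$$
where $d(x,\varnothing)=\infty$. When these sets agree, their common value is the *Painlevé-Kuratowski limit* $\text{PK-lim}\,A_n$. *Epi-convergence*, written $f=e\text{-lim}f_n$, is convergence of epigraphs in this sense. Equivalently, at each $x$:

(1) $f(x)\le\liminf f_n(x_n)$ for every sequence $x_n\to x$;

(2) $f(x)=\lim f_n(x_n)$ for some sequence $x_n\to x$.

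If (1) also holds for weakly convergent sequences, one has *Mosco convergence*.

Two basic theorems of the subject assume separability. The *compactness theorem*, which goes back to Zarankiewicz [K, §29], produces limit problems: every sequence of functions has an epi-convergent subsequence. The *level set theorem* of Beer, Rockafellar, and Wets [BRW] recovers their solution sets and constraint sets: if $f=e\text{-lim}f_n$, then for each real $\alpha$ there are reals $\alpha_n\to\alpha$ with
$$\operatorname{lev}(f,\alpha)=\text{PK-lim}\operatorname{lev}(f_n,\alpha_n).\tag{1.1}$$
See [RW, Chapter 7] for both theorems in finite dimensions, and [BL] for versions of (1.1) for other convergences.

Under CH, each theorem fails on every nonseparable metric space [S, BRW]. The role of CH in the compactness theorem, and its extension to topological spaces, are studied in [dV]. The counterexamples use arbitrary functions on an uncountable discrete set, and so they do not settle the convex case. In particular, they leave open whether separability is needed in the Mosco version of (1.1) given in [BRW, §4]. In other parts of the convex theory it is not needed; see [CPS] for duality.

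Say that $X$ has the *compactness property*, or the *level set property*, if the corresponding theorem holds for all sequences of lower semicontinuous convex functions on $X$. Call a subset of $X$ *convexly independent* if none of its points lies in the closed convex hull of the others.

Our first main result, Theorem 3.1, shows that under CH or Martin's axiom there are just two obstructions to the compactness property. One is a bounded sequence of functionals with no weak\* convergent subsequence. The other is a convexly independent set of the cardinality of the continuum. It follows that CH, which excludes all nonseparable metric spaces, yields a nonseparable Banach space with the compactness property. In a suitable model of CH, one nonseparable space satisfies both theorems for all weakly lower semicontinuous functions (Theorem 5.1).

On the other hand, each property can characterize separability. For the level set property this is consistent with ZFC (Theorem 4.1). For the compactness property it is consistent relative to a supercompact cardinal (Theorem 3.3). With that proviso, the necessity of separability in either convex theorem is independent of ZFC. Nevertheless, ZFC proves that separability is unnecessary in at least one of them (Corollary 5.3).

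## 2. Some background material

For $g,h:Z^+\to Z^+$, write $g\le^*h$ if $g(k)\le h(k)$ for all large $k$. A family of such functions is *bounded* if it has a $\le^*$-upper bound. For subsets of $Z^+$, write $A\subset^*B$ if $A\setminus B$ is finite. A set $S$ *splits* $A$ if both $A\cap S$ and $A\setminus S$ are infinite, and a family is *splitting* if each infinite set is split by one of its members. We use three cardinals:

- $\mathfrak b$, the least size of an unbounded family;
- $\mathfrak s$, the least size of a splitting family;
- $\mathfrak t$, the least length of a $\subset^*$-decreasing transfinite sequence of infinite sets with no infinite $\subset^*$-lower bound.

The cardinal $\mathfrak t$ is regular and uncountable, and both $\mathfrak b$ and $\mathfrak s$ lie between $\mathfrak t$ and $2^{\aleph_0}$. Under CH or Martin's axiom, all three equal $2^{\aleph_0}$ [Bl]. Our reference for forcing is [J].

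We need the following known facts.

(a) If $d(y,A_n)$ converges in $[0,\infty]$ for each $y$ in a dense set, then $\text{PK-lim}\,A_n$ exists. A Painlevé-Kuratowski limit of epigraphs is an epigraph.

(b) If $f=e\text{-lim}f_n$ and $\alpha_n\to\alpha$, then $\operatorname{Ls}\operatorname{lev}(f_n,\alpha_n)\subset\operatorname{lev}(f,\alpha)$. Under Mosco convergence, $\operatorname{lev}(f,\alpha)$ also contains all weak subsequential limits of points of these sets, so (1.1) gives Mosco convergence of the level sets. The converse half of the level set theorem needs no separability [BRW].

(c) If $K$ is a scattered compact space, then $C(K)^*=\ell_1(K)$ [Ru]. Moreover, $C(K)$ is an Asplund space, so its dual ball is weak\* sequentially compact [Di, Chapter XIII].

(d) If $\mathfrak b=\aleph_1$, there is a scattered compact $K$ such that $C(K)$ is nonseparable but hereditarily Lindelöf in its weak topology. This is due to Kunen under CH [N, §7] and to Todorcevic in general [T1, Chapter 2]. Consistently, such a space can have density $\aleph_2$; see [BK, Corollary 3.5 and its proof].

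The first lemma records exactly what the usual diagonal proofs of the two theorems require.

**Lemma 2.1.** *Let $D$ be a dense subset of a Banach space $X$.*

(1) *Let $A_n\subset X$. If the sets $\{n:d(y,A_n)<r\}$, for $y\in D$ and rational $r$, do not form a splitting family, then $\langle A_n\rangle$ has a Painlevé-Kuratowski convergent subsequence.*

(2) *Let $f=e\text{-lim}f_n$, let $\alpha\in R$, and put $u_{k,n}=d(\cdot,\operatorname{lev}(f_n,\alpha+1/k))$. Let $g_y(k)$ be the least $N$ such that*
$$u_{k,n}(y)\le\limsup_j u_{k,j}(y)+1/k\qquad\text{for all }n\ge N.$$
*If $\{g_y:y\in D\}$ is bounded, then (1.1) holds for some $\alpha_n\to\alpha$.*

*Proof.* (1) Along an infinite set split by none of the given sets, $d(y,A_n)$ converges for every $y\in D$. Apply (a).

(2) Let $h$ be a strictly increasing bound. Let $k_n$ be the largest $k$ with $h(k)\le n$, or $1$ if there is none, and put $\alpha_n=\alpha+1/k_n$. Fix $x\in\operatorname{lev}(f,\alpha)$. Epi-convergence gives $\lim_j u_{k,j}(x)=0$ for each $k$. For $y\in D$ and large $n$ we have $n\ge h(k_n)\ge g_y(k_n)$, and hence
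$$u_{k_n,n}(x)\le\|x-y\|+u_{k_n,n}(y)\le2\|x-y\|+1/k_n.$$
Since $D$ is dense, $x\in\operatorname{Li}\operatorname{lev}(f_n,\alpha_n)$. Now apply (b). $\square$

In particular, density less than $\mathfrak s$ gives the compactness property, and density less than $\mathfrak b$ gives the level set property.

The absence of uncountable convexly independent sets is one of the Kunen-Shelah properties. For $\kappa=\aleph_1$, the next lemma is essentially due to Granero, Jiménez, Montesinos, Moreno, and Plichko [G]; see also [BV]. We prove it in the form needed here.

**Lemma 2.2.** *Let $\kappa$ be a regular uncountable cardinal and let $m\ge0$. If $X\times R^m$ contains a strictly decreasing sequence $\langle C_\xi:\xi<\kappa\rangle$ of closed convex sets, then $X$ contains a convexly independent set of cardinality $\kappa$.*

*Proof.* Pick $z_\xi=(x_\xi,t_\xi)\in C_\xi\setminus C_{\xi+1}$, and separate it strictly from $C_{\xi+1}$ by a functional of norm one. Passing to $\kappa$ of the indices, we may assume that $\|x_\xi\|\le M$, that all separation margins are at least $2\delta>0$, and that the points $(0,t_\xi)$ lie within $\delta$ of one another. The restrictions $\varphi_\xi$ of the functionals to $X$ then satisfy
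$$\|\varphi_\xi\|\le1,\qquad \varphi_\xi(x_\xi-x_\eta)\ge\delta\quad(\xi<\eta).$$

Let $X_\gamma$ be the closed span of $\{x_\xi:\xi<\gamma\}$. The numbers $\sup_{\eta\ge\gamma}d(x_\eta,X_\gamma)$ are nonincreasing in $\gamma$, so they have a constant value $\rho$ from some $\gamma_*<\kappa$ on. The points $x_\eta$ are $\delta$-separated and $X_\gamma$ has density less than $\kappa$, so $\rho\ge\delta/2$. Set
$$\lambda=\rho/(4M),\qquad \varepsilon=\min\{\rho/4,\lambda\delta/2\}.$$

For $\alpha<\kappa$, recursively choose $\gamma_\alpha\ge\gamma_*$ larger than every $\eta_\beta$ with $\beta<\alpha$. Then choose $\eta_\alpha\ge\gamma_\alpha$ so that $y_\alpha=x_{\eta_\alpha}$ satisfies $d(y_\alpha,X_{\gamma_\alpha})>\rho-\varepsilon$. Take a functional $\psi_\alpha$ of norm one that vanishes on $X_{\gamma_\alpha}$ and has $\psi_\alpha(y_\alpha)>\rho-\varepsilon$.

We have $\psi_\alpha(y_\beta)=0$ for $\beta<\alpha$, and $\psi_\alpha(y_\beta)\le\rho$ for $\beta>\alpha$. Thus $\theta_\alpha=\psi_\alpha+\lambda\varphi_{\eta_\alpha}$ satisfies
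$$\theta_\alpha(y_\alpha-y_\beta)\ge\begin{cases}\rho-\varepsilon-2M\lambda&\text{if }\beta<\alpha,\\ \lambda\delta-\varepsilon&\text{if }\beta>\alpha.\end{cases}$$
Both bounds are at least $\varepsilon$, so $\{y_\alpha:\alpha<\kappa\}$ is convexly independent. $\square$

## 3. The compactness theorem

**Theorem 3.1.** *For every Banach space $X$, each of the following conditions implies the next.*

(1) *The dual ball is weak\* sequentially compact, and $X$ has no convexly independent subset of cardinality $\mathfrak t$.*

(2) *Every sequence of lower semicontinuous convex functions on $X$ has an epi-convergent subsequence.*

(3) *Every sequence of closed convex subsets of $X$ has a Painlevé-Kuratowski convergent subsequence.*

(4) *The dual ball is weak\* sequentially compact, and $X$ has no convexly independent subset of cardinality $\mathfrak s$.*

*Hence all four are equivalent if $\mathfrak t=\mathfrak s$, and in particular under CH or Martin's axiom.*

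*Proof.* (1) ⇒ (2). Given $\langle f_n\rangle$, put $Y=X\times R$ and $u_n=d(\cdot,\operatorname{epi}f_n)$. If $\limsup u_n(0)=\infty$, a subsequence of the epigraphs converges to $\varnothing$. So we may assume that the $u_n$ form a pointwise bounded sequence of $1$-Lipschitz convex functions on $Y$. By (a), it suffices to find a pointwise convergent subsequence. Suppose there is none.

For infinite $A\subset Z^+$, define
$$E_A=\overline{\operatorname{conv}}\ \operatorname{epi}\Big(\liminf_{n\in A}u_n\Big)\subset Y\times R.$$
If $B\subset^*A$, then $E_B\subset E_A$. We claim that each $A$ has an infinite subset $B$ for which the inclusion is strict.

Choose $y\in Y$ with
$$a=\liminf_{n\in A}u_n(y)<\limsup_{n\in A}u_n(y)=b,$$
and choose a subgradient $\varphi_n$ of $u_n$ at $y$. These subgradients have norm at most one, and the dual ball of $Y$ is weak\* sequentially compact. So along some infinite $B\subset A$ we have both $u_n(y)\to b$ and $\varphi_n\to\varphi$ weak\*. The subgradient inequality gives
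$$\liminf_{n\in B}u_n(z)\ge b+\varphi(z-y)\qquad(z\in Y).$$
Thus $E_B$ lies in the epigraph of the continuous affine function on the right. It follows that $(y,a)\in E_A\setminus E_B$, which proves the claim.

Using the claim at successor stages and the definition of $\mathfrak t$ at limit stages, construct a $\subset^*$-decreasing sequence $\langle A_\xi:\xi<\mathfrak t\rangle$ for which the sets $E_{A_\xi}$ strictly decrease. By Lemma 2.2, this contradicts (1).

(2) ⇒ (3). Apply (2) to the functions equal to $0$ on the given sets and to $\infty$ elsewhere.

(3) ⇒ (4). Let $\|\varphi_n\|\le1$, and pass to a subsequence along which the sets $C_n=\{x:\varphi_n(x)\le1\}$ converge. If $r>0$ and $\liminf\varphi_n(x)<r$, then $x/r\in\operatorname{Ls}C_n=\operatorname{Li}C_n$, whence $\limsup\varphi_n(x)\le r$. So $\max\{\varphi_n(x),0\}$ converges for every $x$. Applying this to $x$ and $-x$ shows that $\langle\varphi_n\rangle$ converges weak\*.

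Next suppose that $\{x_\xi:\xi<\mathfrak s\}$ is convexly independent. Take a splitting family $\{S_\xi:\xi<\mathfrak s\}$ and put
$$C_n=\overline{\operatorname{conv}}\{x_\xi:n\in S_\xi\}.$$
The distance $d(x_\xi,C_n)$ is zero for $n\in S_\xi$, and is bounded away from zero for $n\notin S_\xi$. Since every infinite set is split by some $S_\xi$, no subsequence of $\langle C_n\rangle$ converges. $\square$

**Corollary 3.2.** *If $\mathfrak b=\aleph_1$ or $\mathfrak s>\aleph_1$, some nonseparable Banach space has the compactness property. In particular, this is so under CH.*

*Proof.* If $\mathfrak s>\aleph_1$, use any space of density $\aleph_1$. If $\mathfrak b=\aleph_1$, take $C(K)$ as in (d). A convexly independent set is discrete in the weak topology, so in this space it is countable. By (c), condition (1) of Theorem 3.1 holds. $\square$

The remaining case is $\mathfrak s=\aleph_1<\mathfrak b$, and here there may be no example. Let $\mathcal I$ be an ideal of countable subsets of a set $S$, containing the finite sets. It is a *P-ideal* if any countably many of its members have a $\subset^*$-upper bound in $\mathcal I$. The *P-ideal dichotomy* (PID) of [T2] asserts that for each P-ideal one of the following holds:

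- there is an uncountable $\Gamma\subset S$ all of whose countable subsets belong to $\mathcal I$;
- $S$ is a countable union of sets having no infinite subset in $\mathcal I$.

**Theorem 3.3.** (1) *Assume PID. Then the compactness property characterizes separability among Banach spaces if and only if $\mathfrak s=\aleph_1<\mathfrak b$.*

(2) *Relative to a supercompact cardinal, it is consistent that the compactness property characterizes separability.*

We need an auxiliary lemma. For Asplund spaces it is due to Brech and Todorcevic (see [RT, §1]). The second half of the proof below adapts Chaber's argument for countably compact spaces with a $G_\delta$ diagonal [Ch].

**Lemma 3.4.** *Assume PID and $\mathfrak b>\aleph_1$. If $X$ has density $\aleph_1$ and its closed dual unit ball $B$ is weak\* sequentially compact, then $X$ has an uncountable convexly independent subset.*

*Proof.* All convergence in this proof is weak\*. Suppose that the functionals $\varphi_{k,n}$ are uniformly bounded and that $\lim_n\varphi_{k,n}=0$ for each $k$. For $y$ in a dense set of size $\aleph_1$, choose $g_y$ so that $|\varphi_{k,n}(y)|\le1/k$ whenever $n\ge g_y(k)$. These functions have a bound $h$. By density,
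$$\{(k,n):n\ge h(k),\ |\varphi_{k,n}(x)|>\varepsilon\}\ \text{ is finite for all }x\in X,\ \varepsilon>0.\tag{3.1}$$

This has two consequences. First, the sequential closure of a bounded subset of $X^*$ is sequentially closed: if $\psi_{k,n}\to\psi_k$ and $\psi_k\to\psi$, apply (3.1) to $\psi_{k,n}-\psi_k$. Second, let $S=2B\setminus\{0\}$, and let $\mathcal I$ consist of the finite subsets of $S$ and the ranges of null sequences in $S$. Then $\mathcal I$ is a P-ideal.

Suppose the first alternative of PID holds. Shrinking $\Gamma$, we find $\delta>0$ and unit vectors $x_\varphi$ with $\varphi(x_\varphi)>\delta$ for all $\varphi\in\Gamma$. Each set
$$N_\varphi=\{\psi\in\Gamma:|\psi(x_\varphi)|>\delta/2\}$$
is finite and contains $\varphi$. By the $\Delta$-system lemma, there is an uncountable $\Gamma'\subset\Gamma$ such that $\psi\notin N_\varphi$ for distinct $\varphi,\psi\in\Gamma'$. Then $\{x_\varphi:\varphi\in\Gamma'\}$ is convexly independent.

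It remains to exclude the second alternative. Taking sequential closures of the pieces, we would have $S=\bigcup_jF_j$, where each $F_j$ is sequentially closed and omits $0$.

Call $H\subset B$ *thick* if each countable subset of $X$ is annihilated by some member of $H$. If a countable union is thick, then so is one of its terms. Removing a nonzero point preserves thickness. By sequential compactness, the intersection of a decreasing sequence of thick sequentially closed sets is thick.

Since $X$ is nonseparable, $B\setminus\{0\}$ is thick, and hence so is some $H_0=B\cap F_j$. We continue by defining decreasing thick sequentially closed sets $H_\xi$ for $\xi<\omega_1$, taking intersections at limit stages. Given $H_\xi$, pick $\varphi_\xi\in H_\xi$. This point is nonzero, and the thick set $H_\xi\setminus\{\varphi_\xi\}$ is covered by the sets $\varphi_\xi+F_j$. So we can choose $j(\xi)$ such that
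$$H_{\xi+1}=H_\xi\cap(\varphi_\xi+F_{j(\xi)})$$
is thick.

Now take $\xi_1<\xi_2<\cdots$ with a common value $j$ of $j(\xi_i)$, and such that $\langle\varphi_{\xi_i}\rangle$ converges. The differences $\varphi_{\xi_{i+1}}-\varphi_{\xi_i}$ lie in $F_j$ and tend to $0$, a contradiction. $\square$

*Proof of Theorem 3.3.* (1) Necessity is Corollary 3.2. Assume $\mathfrak s=\aleph_1<\mathfrak b$, and suppose that a nonseparable space has the compactness property. A closed subspace of density $\aleph_1$ inherits condition (3) of Theorem 3.1, so it satisfies condition (4). This contradicts Lemma 3.4.

(2) We assemble a model of PID and $\mathfrak s=\aleph_1<\mathfrak b$ from known results. A proper poset $P$ is *$\omega$-splitting* if it has the following property. Let $M$ be a countable elementary submodel of a large $H(\theta)$ with $P\in M$, let $p\in P\cap M$, and let $S$ split every infinite set of integers in $M$. Then some $(M,P)$-generic $q\le p$ forces that $S$ splits every infinite set of integers in $M[G]$.

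Dow [Do] proved that Laver forcing is $\omega$-splitting and that countable support iterations preserve this property. A proper poset adding no reals is also $\omega$-splitting, because a generic condition forces $M[G]$ and $M$ to have the same reals.

Start with CH and a supercompact cardinal. Perform the usual iteration for the proper forcing axiom [J, Chapter 31], admitting only $\omega$-splitting iterands. The usual argument shows that in the extension, any $\aleph_1$ dense subsets of an $\omega$-splitting poset are met by a filter. Applied to Laver forcing, this gives $\mathfrak b>\aleph_1$. It also gives PID, since the posets used for that purpose in [T2] are proper and add no reals. Finally, the whole iteration is $\omega$-splitting, so the $\aleph_1$ ground model sets of integers form a splitting family. $\square$

## 4. The level set theorem

**Theorem 4.1.** *If ZFC is consistent, then so is ZFC together with the following statement. On every nonseparable Banach space there are $1$-Lipschitz convex functions $f_n$, converging pointwise and in the sense of Mosco to a function $f$ with minimum value $0$, such that*
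$$\operatorname{Argmin}f\not\subset\operatorname{Li}\operatorname{lev}(f_n,\alpha_n)\qquad\text{whenever }\alpha_n\to0.\tag{4.1}$$
*In such a model, the level set property and its Mosco version each characterize separability.*

Suppose that $\lim_n a_{k,n}=0$ for each $k$. The *$\delta$-rate* of this double sequence is the function assigning to $k$ the least $N$ such that $|a_{k,n}|\le\delta$ for all $n\ge N$. Counterexamples come from unbounded families of rates.

**Lemma 4.2.** *Let $C\subset X$ be closed and convex, with $0\in C$. Let $u_{k,n}:X\to[0,\infty)$ be $1$-Lipschitz convex functions vanishing at $0$, with $\lim_nu_{k,n}(x)=0$ for all $k$ and all $x\in C$. Suppose there are points $x_\xi\in C$ and numbers $\delta_\xi>0$ such that the $\delta_\xi$-rates $r_\xi$ of $\langle u_{k,n}(x_\xi)\rangle$ form an unbounded family. Then $X$ carries functions as in Theorem 4.1, with $f=d(\cdot,C)$.*

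*Proof.* Put
$$w_n=\sup_k\frac{u_{k,n}}k,\qquad f_n(x)=\inf_{y\in C}\{\|x-y\|+w_n(y)\}.$$
These functions are convex and $1$-Lipschitz, and $f_n\ge\max\{f,w_n\}$. Since $u_{k,n}\le\|\cdot\|$, we have $w_n\to0$ pointwise on $C$. Hence $f_n\to f$ pointwise on $X$. As $f_n\ge f$ and $f$ is weakly lower semicontinuous, the convergence also holds in the sense of Mosco.

Suppose that $\alpha_n\to0$ and $C\subset\operatorname{Li}\operatorname{lev}(f_n,\alpha_n)$. Choose $h(k)\ge k$ so that $k|\alpha_n|\le1/k$ for $n\ge h(k)$. Given $\xi$, take $y_n\to x_\xi$ with $f_n(y_n)\le\alpha_n$ eventually. For all large $k$ and all $n\ge h(k)$,
$$u_{k,n}(x_\xi)\le\|x_\xi-y_n\|+k\,w_n(y_n)\le\|x_\xi-y_n\|+1/k\le\delta_\xi.$$
Thus $r_\xi\le^*h$ for every $\xi$, a contradiction. $\square$

**Example.** Suppose that $X$ has a convexly independent set of cardinality $\mathfrak b$. After a translation, write it as $\{0\}\cup\{x_\xi:\xi<\mathfrak b\}$, with the $x_\xi$ distinct and nonzero. Let $C$ be its closed convex hull, and let $2\delta_\xi$ be the distance from $x_\xi$ to the closed convex hull of the other points. Given an unbounded family $\{g_\xi:\xi<\mathfrak b\}$, let $u_{k,n}$ be the distance function of
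$$\overline{\operatorname{conv}}\big(\{0\}\cup\{x_\xi:g_\xi(k)\le n\}\big).$$
For fixed $k$, these sets increase with $n$ and their union is dense in $C$. The $\delta_\xi$-rate at $x_\xi$ is exactly $g_\xi$, so Lemma 4.2 applies.

The example alone cannot prove Theorem 4.1. Any model for the theorem has $\mathfrak b=\aleph_1$, and then (d) supplies a nonseparable space without uncountable convexly independent sets. To handle such spaces we add sequences of functionals by forcing.

The compactness argument below descends from Miller's treatment of eventually different reals [Mi]; see [Me] for a general form. A related consistency result for countable topological spaces is in [DS].

**Lemma 4.3.** *There is a ccc forcing extension in which the following holds. For every bounded family $\langle x_\xi:\xi<\omega_1\rangle$ in $\ell_\infty$ with mutual distances at least $1$, there are $\varphi_{k,n}$ in the unit ball of $\ell_1$ such that:*

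(1) *$\lim_n\varphi_{k,n}(x_\xi)=0$ for all $k$ and $\xi$;*

(2) *the $\frac14$-rates of the double sequences $\langle\varphi_{k,n}(x_\xi)\rangle$, $\xi<\omega_1$, form an unbounded family.*

*Proof.* Call a family $\langle r_\xi:\xi<\omega_1\rangle$ *strongly unbounded* if $\{r_\xi:\xi\in T\}$ is unbounded for each uncountable $T\subset\omega_1$. Equivalently, for each uncountable $T$ there are arbitrarily large $k$ with $\sup_{\xi\in T}r_\xi(k)=\infty$.

*Step 1: the poset.* Let $\Phi$ be the countable set of finitely supported rational vectors in the unit ball of $\ell_1$. A condition of $Q$ is a pair $(s,F)$, where $s$ is a finite partial function from $Z^+\times Z^+$ to $\Phi$ and $F$ is a finite subset of $Z^+\times\ell_\infty$. Declare $(t,E)\le(s,F)$ if $t\supset s$, $E\supset F$, and
$$|t(k,n)(x)|\le1\quad\text{whenever }(k,x)\in F\text{ and }(k,n)\in\operatorname{dom}t\setminus\operatorname{dom}s.$$
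Conditions with the same first coordinate are compatible, so $Q$ is ccc.

Since $0\in\Phi$, the first coordinates of a generic filter define a full double sequence $\langle\varphi_{k,n}\rangle$. Any pair $(k,mx)$ can be added to $F$. Hence $\lim_n\varphi_{k,n}(x)=0$ for each $k$ and each ground model $x\in\ell_\infty$.

Let $Q_{s,m}$ consist of the conditions $(s,F)$ such that $|F|\le m$ and every $(k,x)\in F$ has $k\le m$ and $\|x\|\le m$. These countably many sets cover $Q$, and they have the following property.

(∗) *Given a sequence $p_j=(s,F_j)$ in $Q_{s,m}$, we can pass to a subsequence and find $q\in Q$ such that, for every $(t,E)\le q$, the condition $(t,E\cup F_j)$ extends $p_j$ for all large $j$.*

Indeed, along a subsequence we can write $F_j=\{(k_i,x_i^j):i<l\}$, where $l$ and the $k_i$ are fixed and $x_i^j\to x_i\in\ell_\infty$ coordinatewise. Put $q=(s,\{(k_i,2x_i):i<l\})$. If $(t,E)\le q$ and $(k_i,n)\in\operatorname{dom}t\setminus\operatorname{dom}s$, then $|t(k_i,n)(x_i)|\le1/2$. There are finitely many such entries, each finitely supported. So all of them satisfy $|t(k_i,n)(x_i^j)|\le1$ for large $j$, which proves (∗).

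*Step 2: one extension.* We claim that $Q$ forces $\langle\dot r_\xi:\xi<\omega_1\rangle$ to be strongly unbounded in each of two cases:

(i) it is a strongly unbounded family of the ground model;

(ii) $\dot r_\xi$ is the $\frac14$-rate of $\langle\varphi_{k,n}(x_\xi)\rangle$, where $\langle x_\xi\rangle$ is a ground model family as in the lemma.

Suppose not. Then there are a name $\dot h$, an uncountable set $T$, an integer $k_0$, and conditions $p_\xi=(s,F_\xi)$ in a single $Q_{s,m}$ such that
$$p_\xi\Vdash\dot r_\xi(k)\le\dot h(k)\ \text{ for all }k\ge k_0\qquad(\xi\in T).$$
Choose $k>\max\{k_0,m\}$ and distinct $\xi_1,\xi_2,\ldots$ in $T$. In case (i), make these choices so that $r_{\xi_j}(k)\to\infty$. Apply (∗) to $\langle p_{\xi_j}\rangle$, and extend $q$ to a condition $(t,E)$ deciding that $\dot h(k)=N$. For all large $j$ in the subsequence,
$$(t,E\cup F_{\xi_j})\Vdash\dot r_{\xi_j}(k)\le N.\tag{4.2}$$
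In case (i) this is already a contradiction.

In case (ii), let $W$ be the span of $\{x:(k,x)\in E\}$. Only finitely many $x_{\xi_j}$ lie within $1/3$ of $W$, for otherwise this finite dimensional space would contain an infinite bounded $\frac13$-separated set. Fix $j$ satisfying (4.2) and $d(x_{\xi_j},W)>1/3$.

By the Hahn-Banach theorem, some functional of norm one on $\ell_\infty$ vanishes on $W$ and exceeds $1/3$ at $x_{\xi_j}$. By Goldstine's theorem, $\Phi$ is weak\* dense in the dual ball of $\ell_\infty$. So there is $\varphi\in\Phi$ with $\varphi(x_{\xi_j})>1/4$ and with $|\varphi(x)|\le1$ whenever $(k,x)\in E$.

Since $k>m$, the set $F_{\xi_j}$ puts no restriction on row $k$. We may therefore extend the condition in (4.2) by placing $\varphi$ at an unused position $(k,n)$ with $n>N$. The new condition forces $\dot r_{\xi_j}(k)>N$, a contradiction.

*Step 3: iteration.* Iterate $Q$, reinterpreted at each stage, with finite support and length $\omega_2$. The iteration is ccc. Let $G$ be generic, and let $V_\alpha=V[G_\alpha]$ denote the model at stage $\alpha$. We show by induction on $\beta\ge\alpha$ that a family $\langle r_\xi\rangle$ which is strongly unbounded in $V_\alpha$ remains so in $V_\beta$.

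Successor stages are covered by case (i). At a limit of uncountable cofinality, every function $Z^+\to Z^+$ has appeared earlier.

Let $\beta$ be a limit of countable cofinality. Suppose that for some $h\in V_\beta$ and some $k_0$, uncountably many $\xi$ satisfy $r_\xi(k)\le h(k)$ for all $k\ge k_0$. Fix names for $h$ and for the family. For each such $\xi$, the inequalities are forced by a condition in $G_\beta$, and this condition has finite support. Hence there is $\gamma\in[\alpha,\beta)$ for which the set $T$ of all $\xi$ having such a condition in $G_\gamma$ is uncountable. Now $T\in V_\gamma$, and $\sup_{\xi\in T}r_\xi(k)\le h(k)<\infty$ for $k\ge k_0$. This contradicts the induction hypothesis at $\gamma$.

Finally, any family $\langle x_\xi:\xi<\omega_1\rangle$ as in the lemma belongs to some $V_\alpha$ with $\alpha<\omega_2$. By case (ii), the double sequence added at that stage has strongly unbounded rates in $V_{\alpha+1}$, and these remain strongly unbounded in $V[G]$. $\square$

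*Proof of Theorem 4.1.* Work in the model of Lemma 4.3. Since $\ell_\infty$ contains families of the kind described there, $\mathfrak b=\aleph_1$. Let $X$ be nonseparable. If $X$ has an uncountable convexly independent subset, use the Example.

Otherwise the closed unit ball of $X$ is an intersection of countably many half-spaces $\{x:\psi_i(x)\le1\}$ with $\|\psi_i\|=1$. For if it were not, intersecting such half-spaces one at a time would give a strictly decreasing $\omega_1$-sequence of closed convex sets, contrary to Lemma 2.2. Thus $x\mapsto\langle\psi_i(x)\rangle$ is an isometry, and we may regard $X$ as a subspace of $\ell_\infty$.

By nonseparability, $X$ contains a bounded family $\langle x_\xi:\xi<\omega_1\rangle$ with mutual distances at least $1$. Let $C$ be its closed span, and take $\varphi_{k,n}$ from Lemma 4.3. For each $k$, the functions $u_{k,n}=|\varphi_{k,n}|$ tend to zero pointwise on $C$. Lemma 4.2, with $\delta_\xi=1/4$, completes the proof. $\square$

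## 5. The weakly lower semicontinuous case

We now show that in the opposite direction, Theorem 4.1 of [BRW] can hold in full on a nonseparable space, even under CH. The space is fixed first, and the diagonal sequences required by Lemma 2.1 are added afterwards.

**Theorem 5.1.** *Let $K$ be a scattered compact space such that $C(K)$ is hereditarily Lindelöf in its weak topology. There is a ccc forcing extension with $\mathfrak b=\mathfrak s=\aleph_1$, satisfying CH if the ground model does, in which $X=C(K)$ has the same density as before and the following hold for all weakly lower semicontinuous functions $f_1,f_2,\ldots$ on $X$.*

(1) *The sequence $\langle f_n\rangle$ has an epi-convergent subsequence.*

(2) *If $f=e\text{-lim}f_n$, then for each real $\alpha$ there are $\alpha_n\to\alpha$ satisfying (1.1). If $\langle f_n\rangle$ is Mosco convergent, the level sets converge in the sense of Mosco.*

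*Proof.* Let $P$ be the finite support iteration of length $\omega_1$ that alternates Hechler forcing with Mathias forcing relative to a nonprincipal ultrafilter. The first adds a function bounding all earlier functions. The second adds an infinite set split by no earlier set. Both are $\sigma$-centered, so $P$ has the Knaster property: every uncountable family of conditions has an uncountable pairwise compatible subfamily.

Write $V_\beta$, $\beta<\omega_1$, for the intermediate models. Each countable sequence of ground model objects in the extension belongs to some $V_\beta$. In particular, the Hechler functions form a $\le^*$-cofinal family of size $\aleph_1$, which gives $\mathfrak b=\mathfrak s=\aleph_1$ [Bl]. Under CH, the poset $P$ has a dense subset of size $\aleph_1$, so CH is preserved.

In the extension, give $K$ the topology generated by its old clopen sets. Each old clopen set remains compact, by induction on its Cantor-Bendixson height: removing basic neighborhoods of its finitely many points of top rank leaves an old clopen set of smaller height. The old ranks still witness that $K$ is scattered, and by compactness there are no new clopen sets. Thus the set $D$ of continuous functions with finitely many values, all rational, is the same in all the models. It is dense in $X$, and $X^*=\ell_1(K)$ by (c). Since cardinals are preserved, so is the density of $X$.

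*Claim 1. The weak topology of $X$ remains hereditarily Lindelöf.*

Otherwise there are $x_\xi\in X$ and finite sets $F_\xi\subset\ell_1(K)$, for $\xi<\omega_1$, such that
$$\max_{\varphi\in F_\xi}|\varphi(x_\eta-x_\xi)|\ge1\qquad(\xi<\eta).$$
Pass to uncountably many indices for which the vectors and functionals are uniformly bounded. By norm approximation, after replacing $1$ by $1/2$, we may assume that $x_\xi\in D$ and that $F_\xi$ consists of finitely supported rational vectors. Each pair $(x_\xi,F_\xi)$ is now a ground model object.

Below a condition forcing all this, choose $p_\xi$ deciding the $\xi$th pair. Uncountably many of the $p_\xi$ are pairwise compatible, and the pairs they decide satisfy the same inequalities in the ground model. This contradicts the hypothesis on $K$ and proves Claim 1.

As $R$ has a countable base, $Y=X\times R$ is also weakly hereditarily Lindelöf. Give $Y$ the maximum norm, and let $D'$ consist of the pairs $(y,r)$ with $y\in D$ and $r$ rational.

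*Claim 2. For each sequence $\langle A_i\rangle$ of weakly closed subsets of $Y$, the map $(i,y)\mapsto d(y,A_i)$ on $Z^+\times D'$ belongs to some $V_\beta$.*

By Claim 1, we can write $A_i=\{z:w_{ij}(z)\le0\text{ for all }j\in Z^+\}$, where each $w_{ij}$ is the minimum of finitely many $1$-Lipschitz affine functions. Members of $\ell_1(K)$ have countable support, so the coefficients of all these functions belong, as a sequence, to one model $V_\beta$.

For $y\in D'$ and rational $r>0$, consider the tree of finite sequences $(y_0,\ldots,y_m)$ in $D'$ satisfying
$$\|y_l-y\|\le r+2^{-l},\qquad \sup_jw_{ij}(y_l)\le2^{-l}\qquad(l\le m),$$
$$\|y_{l+1}-y_l\|\le2^{1-l}\qquad(l<m).$$
An infinite branch converges to a point of $A_i$ within $r$ of $y$. Conversely, approximating such a point within $2^{-l}$ by $y_l\in D'$ gives a branch. Hence $d(y,A_i)$ is the infimum of those $r$ for which the tree has an infinite branch.

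The whole system of trees belongs to $V_\beta$, and well-foundedness of a tree is absolute between transitive models of ZFC. So the distances are computed correctly in $V_\beta$. This proves Claim 2.

For (1), apply Claim 2 to the epigraphs of the $f_n$. All the sets in Lemma 2.1(1), formed with the dense set $D'$, belong to one $V_\beta$. None of them splits a Mathias set added at a later stage, so the lemma applies.

For (2), apply Claim 2 to the sets $\operatorname{lev}(f_n,\alpha+1/k)\times R$. All the functions $g_y$, $y\in D$, of Lemma 2.1(2) belong to one $V_\beta$, and a later Hechler function bounds them. This gives (1.1), and the Mosco assertion follows from (b). $\square$

Taking for $K$ the spaces of Kunen and of Brech and Koszmider from (d), we obtain the following.

**Corollary 5.2.** *It is consistent with CH that some nonseparable Banach space satisfies the compactness and level set theorems for all weakly lower semicontinuous functions. It is also consistent that $\mathfrak b=\mathfrak s=\aleph_1$ and that such a space has density $\aleph_2$.*

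There is no conflict with the counterexample of [BRW], whose functions are only required to be lower semicontinuous for the norm. We close by collecting the results on separability.

**Corollary 5.3.** *Consider the statements:*

(A) *every Banach space with the compactness property is separable;*

(B) *every Banach space with the level set property is separable.*

*ZFC proves that they are not both true. Each of the other three combinations of truth values is consistent, the one in which (A) holds relative to a supercompact cardinal.*

*Proof.* If $\mathfrak b=\aleph_1$, then (A) fails by Corollary 3.2. If $\mathfrak b>\aleph_1$, then (B) fails by Lemma 2.1. Theorem 3.3 gives a model of (A), Theorem 4.1 a model of (B), and Corollary 5.2 a model in which both fail. $\square$

We do not know whether CH alone yields a nonseparable space with the level set property, whether (4) implies (2) in Theorem 3.1 when $\mathfrak t<\mathfrak s$, or whether the supercompact cardinal can be omitted.
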